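# Exact Risk Asymptotics and Optimal Bandwidths for Mean Shift Clustering in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift clustering groups points according to the mode of a kernel density estimate to which they climb. The leading term of its expected misclassification mass, and hence its optimal bandwidth, has been known only on the real line. In this paper we find the leading term in every dimension $d\ge2$, for densities with Gaussian-type tails whose gradient flows satisfy a transversality condition. The result covers both the mean shift iteration and the gradient flow of the estimate. It has three regimes, determined by a ratio $\rho$ of Hessian eigenvalues at the saddle points. Unless the leading bias vanishes, the optimal bandwidth has order $n^{-1/(d+5)}$ for $\rho>1/2$, $(\log n/n)^{1/(d+5)}$ for $\rho=1/2$, and $n^{-1/(d+6-2\rho)}$ for $\rho<1/2$. The usual bandwidth for gradient estimation then loses a power of $n$.

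## 1 Introduction

Modal clustering partitions the sample space into the basins of attraction of the modes of a density $f$. It goes back to Fukunaga and Hostetler (1975) and is usually carried out by the mean shift (MS) algorithm (Cheng, 1995; Comaniciu and Meer, 2002). Once the kernel is fixed, the only tuning parameter is the bandwidth $h$. In this paper we determine how the clustering error depends on $h$.

Suppose that $X_1,\dots,X_n$ are i.i.d. with density $f$ on $\mathbb R^d$. Chacón (2015) proposed to measure the error of a clustering by the probability mass that must be relabelled to recover the true basins. Its expectation is called the expected distance in measure (EDM). Our goals are (1) to find the leading term of the EDM, and (2) to find the bandwidth that minimizes it. Casa, Chacón and Menardi (2020) did both for $d=1$. There the optimal bandwidth has the same order as the one for estimating $f'$, which supports the practice of using gradient bandwidths, of order $n^{-1/(d+6)}$, for clustering (Chacón and Duong, 2013). They left the expansion for $d\ge2$ open and studied that case by simulation. Bandwidth choice is also among the open questions of Azizyan et al. (2015).

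For $d\ge2$ the available results are consistency theorems and upper bounds. See Arias-Castro, Mason and Pelletier (2016), Arias-Castro and Qiao (2022), and Azizyan et al. (2015). Under a condition on the Hessian along the cluster boundaries, Chen, Genovese and Wasserman (2017) bound the clustering error by the uniform error of the estimated gradient, which gives $n^{-2/(d+6)}$ up to logarithms. A single integral curve can be estimated faster than its vector field, because noise averages out along the curve. This was shown by Koltchinskii, Sakhanenko and Cai (2007), and developed for kernel density estimates by Qiao and Polonik (2016) and Arias-Castro and Qiao (2026). We rely on the same averaging effect.

Two difficulties arise in passing from a curve on a finite time interval to the clusters.

1. A curve in a cluster boundary runs for infinite time and slows down at a saddle point, where the averaging stops.
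2. The boundary is not a compact manifold. Its sheets accumulate at other critical points, where the averaging also stops, and extend into the tails, where the estimate has spurious modes.

For (1), we express the displacement of the boundary as an integral of the noise against a solution of the adjoint equation, as in Melnikov's method (see Palmer, 1984), and compute its variance. For (2), we bound the volume of the points from which an approximate orbit can both reach the boundary and pass through a slow region. Our contributions are the following.

1. We give the leading term of the EDM, with its constants, for every $d\ge2$ (Theorem 3.1). The step length of the MS algorithm contributes to this term.
2. We find the asymptotically optimal bandwidth, and show that gradient bandwidths have the wrong order (Theorem 4.1).

Section 2 defines the algorithm and the loss. Section 3 states the expansion and Section 4 applies it to bandwidth selection. An example is given in Section 5 and limitations are discussed in Section 6. Section 7 and the appendix contain the proofs.

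## 2 Mean Shift Clustering

Let $K(z)=k(|z|^2)$ be a probability density with a nonincreasing profile $k$, and let $G$ be the probability density proportional to $-k'(|z|^2)$. Put $\kappa_K=\int z_1^2K$ and $\kappa_G=\int z_1^2G$, so that $\nabla K(z)=-zG(z)/\kappa_G$. Let
$$\hat f_K(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \hat V=\frac{\nabla\hat f_K}{\hat f_G},\qquad V=\nabla\log f,$$
where $\hat f_G$ is defined like $\hat f_K$.

**The algorithm.** Fix $\alpha\ge0$ and put $a=\alpha h^2$. For $\alpha>0$, iterate
$$y_{j+1}=y_j+a\hat V(y_j).\tag{2.1}$$
The choice $\alpha=\kappa_G$ is the MS algorithm. For $\alpha=0$, follow the flow of $\hat V$. A positive factor only reparametrizes the orbits of a vector field (see, e.g., the proof of Lemma 3.1 in Qiao and Shehu, 2021), so $\alpha=0$ gives the basins of $\hat f_K$ studied by Chacón (2015).

Starting points with the same limit form an estimated cluster. A point without a limit is its own cluster. If $C_m$ is the basin of the mode $m$ of $f$, define
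$$\mathrm{EDM}(h)=\mathbb E\Big[1-\max_\pi\sum_m\int_{C_m\cap\hat C_{\pi(m)}}f\Big],$$
where $\pi$ assigns distinct estimated clusters, or empty sets, to the modes.

### 2.1 Basins of Attraction and Their Boundaries

Suppose that the critical points of $f$ are nondegenerate. Let $\phi_t$ be the flow of $V$ and write $x_t=\phi_t(x)$. For a critical point $q$, let $W^s(q)$ and $W^u(q)$ be its stable and unstable manifolds, and let $\iota(q)=\dim W^u(q)$. The modes have $\iota=0$. We call $q$ a *pass* if $\iota(q)=1$, and a *junction* if $\iota(q)\ge2$.

Under Assumption A3 below, both branches of the unstable manifold of a pass end at modes. The pass is *separating* if these modes differ. Let $\mathcal S$ be the union of the hypersurfaces $W^s(s)$ over all separating passes, with surface measure $dS$.

For a pass $s$, let $\lambda_s$ be the positive eigenvalue of $DV(s)=\nabla^2f(s)/f(s)$, and let $-\mu_s$ be the negative eigenvalue closest to zero. Define
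$$\rho_s=\lambda_s/\mu_s,\qquad \rho=\min\{\rho_s:s\text{ is a separating pass}\}.$$
For $x\in W^s(s)$, let $\nu(x)$ be a continuous unit normal to $W^s(s)$, and let $p_t=p_t(x)$ solve
$$\dot p_t=-DV(x_t)\,p_t,\qquad p_0=\nu(x).$$

**Lemma 2.1.** *Let $f$ be positive and $C^4$. The vector $p_t$ is normal to $W^s(s)$ at $x_t$, so that $p_t\cdot V(x_t)=0$. The limits*
$$A(x)=\lim_{t\to\infty}e^{\lambda_st}|p_t|\in(0,\infty),\qquad v(x)=\lim_{t\to\infty}e^{\mu_st}(x_t-s)$$
*exist, and $v$ is a $C^1$ submersion from $W^s(s)$ to the eigenspace of $-\mu_s$.*

The zero set of $v$ is the strong stable manifold $W^{ss}(s)$. It has surface measure zero, and equals $\{s\}$ when $d=2$.

## 3 Theoretical Analysis of the Clustering Risk

Throughout, $d\ge2$. We use the following assumptions.

Assumption **A1**: $f$ is positive and $C^4$. There are $c,C>0$ such that for all $x$ and $j\le4$,
$$\|D^jf(x)\|\le C(1+|x|)^jf(x),\qquad x\cdot V(x)\le C-c|x|^2,\qquad DV(x)\succeq-CI.$$

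Assumption **A2**: All critical points of $f$ are nondegenerate, and there are at least two modes.

Assumption **A3**: For distinct critical points $q,q'$, the manifold $W^u(q)$ is transversal to $W^s(q')$. If $q'$ is a separating pass, it is also transversal to $W^{ss}(q')$.

Assumption **K**: The profile $k$ is $C^4$, and $|k^{(j)}(t)|\le Ce^{-ct}$ for $j\le4$.

Every finite Gaussian mixture satisfies A1, and the Gaussian kernel satisfies K. The first part of A3 is the Morse–Smale condition. The second part is vacuous for $d=2$. A separating pass exists, because the stable manifolds of the junctions have codimension at least two and cannot disconnect $\mathbb R^d$.

Let $\sigma_0=(nh^{d+1})^{-1/2}$, and define the noise level $\sigma$ by
$$\sigma^2=\sigma_0^2\times\begin{cases}1,&\rho>1/2,\\ \log(1/h),&\rho=1/2,\\ h^{2\rho-1},&\rho<1/2.\end{cases}$$
Let $H(t)=\int\partial_1K(z)\,\partial_1K(z+te_2)\,dz$, and put
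$$c_{1/2}=\int_{\mathbb R}H,\qquad c_\rho=\int_0^\infty\!\!\int_0^\infty(tt')^{\rho-1}H(t-t')\,dt\,dt'\quad(\rho<1/2).$$
These constants are finite and positive, since $H\ge0$, $H(0)>0$, and $H$ has Gaussian decay.

For a separating pass $s$ and $x\in W^s(s)\setminus W^{ss}(s)$, define
$$b(x)=\frac12\int_0^\infty p_t\cdot\Big[\kappa_K\frac{\nabla\Delta f}{f}-\alpha\,(DV)V\Big](x_t)\,dt,\tag{3.1}$$
$$w(x)=\begin{cases}\displaystyle c_{1/2}\int_0^\infty\frac{|p_t|^2}{|\nabla f(x_t)|}\,dt,&\rho>1/2,\\[3mm] \displaystyle\frac{c_\rho\,A(x)^2}{f(s)\,\mu_s^2\,|v(x)|^{2\rho}},&\rho\le1/2,\ \rho_s=\rho,\\[3mm] 0,&\rho\le1/2,\ \rho_s>\rho.\end{cases}\tag{3.2}$$
Let $\psi(m,\varsigma^2)=\mathbb E|N(m,\varsigma^2)|$. For a fixed small $\gamma>0$, let $\mathcal H_n=[n^{-1/(d+4)+\gamma},\,n^{-\gamma}]$.

**Theorem 3.1.** *Under assumptions A1–A3 and K, we have $\int_{\mathcal S}f\,(|b|+\sqrt w)\,dS<\infty$. Uniformly in $h\in\mathcal H_n$,*
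$$\mathrm{EDM}(h)=\int_{\mathcal S}f(x)\,\psi\big(h^2b(x),\,\sigma^2w(x)\big)\,dS(x)+o(h^2+\sigma).$$

**Remark 3.1.**

a) The threshold $1/2$ has a simple meaning. Along a typical boundary curve, the influence $|p_t|$ of the noise decays like $e^{-\lambda_st}$, while the time spent per unit length grows like $e^{\mu_st}$. The integral in (3.2) therefore converges exactly when $2\lambda_s>\mu_s$. For $\rho<1/2$, the variance comes from the observations within $O(h)$ of a pass.

b) The term with $\alpha$ in (3.1) involves $p_t\cdot\ddot x_t$, which vanishes on flat boundaries. On curved boundaries, the discretization error of MS has the same order as the smoothing bias.

## 4 Bandwidth Selection

Let $\chi=d+2-\min(2\rho,1)$, and define
$$h_n^\circ=\begin{cases}n^{-1/(d+5)},&\rho>1/2,\\ \big(\frac{\log n}{(d+5)n}\big)^{1/(d+5)},&\rho=1/2,\\ n^{-1/(d+6-2\rho)},&\rho<1/2,\end{cases}\qquad \Lambda(t)=\int_{\mathcal S}f\,\psi(t^2b,\,t^{-\chi}w)\,dS.$$

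**Theorem 4.1.** *Assume A1–A3 and K. Suppose that $b$ is not almost everywhere zero, and that $\gamma<1/((d+4)(d+5))$. Then $\Lambda$ has a unique minimizer $t_*\in(0,\infty)$, and*
$$\inf_{h\in\mathcal H_n}\mathrm{EDM}(h)\sim\Lambda(t_*)\,(h_n^\circ)^2.$$
*A sequence $h_n\in\mathcal H_n$ attains this value asymptotically if and only if $h_n\sim t_*h_n^\circ$. If $h_n\asymp n^{-1/(d+6)}$, then $\mathrm{EDM}(h_n)\asymp n^{-2/(d+6)}$, which exceeds the optimum by a power of $n$.*

## 5 An Example

Let $f$ be a mixture of $N(me_1,I)$ and $N(-me_1,I)$ with weights in the ratio $e^{2\beta}$. Then
$$V(x)=-x+m\tanh(mx_1+\beta)e_1.$$
Given any $s_1\in\mathbb R$ and $\rho>0$, take $m^2=1+\rho+s_1^2$ and $\beta=\operatorname{artanh}(s_1/m)-ms_1$. The critical points are two modes and the pass $s=s_1e_1$, with $\lambda_s=\rho$ and $\mu_s=1$. Assumptions A1–A3 hold.

Here $\mathcal S$ is the hyperplane $\{x_1=s_1\}$, and
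$$p_t=e^{-\rho t}e_1,\qquad A=1,\qquad v(x)=x-s,\qquad b=-\kappa_Ks_1(1+\rho)/\rho.$$
Theorem 4.1 applies whenever the weights are unequal. All three regimes thus occur for two spherical Gaussian components, with the slowest one corresponding to weakly separated clusters.

## 6 Discussions

We have obtained the leading term of the risk of MS clustering and the bandwidth that minimizes it. In contrast with the case $d=1$, even the order of this bandwidth depends on $f$.

Our bandwidths are deterministic and lie in $\mathcal H_n$, which is essentially the range of powers of $n$ for which the Hessian is estimated consistently. Formulas (3.1) and (3.2) suggest a plug-in selector, which we have not analyzed. If $b$ vanishes identically, Theorem 3.1 still holds, but locating the optimal bandwidth requires a finer expansion. Heavier tails and failures of transversality are not covered.

## 7 Proofs

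The constants $c,C>0$ depend only on $f,K,\alpha,\gamma$ and may change from line to line.

### 7.1 Proof of Lemma 2.1

We have $p_t=D\phi_t(x)^{-\top}\nu(x)$, and $D\phi_t$ maps tangent spaces of $W^s(s)$ to tangent spaces. So $p_t$ is normal. Moreover $\frac d{dt}\log|p_t|=-\lambda_s+O(|x_t-s|)$, which gives $A(x)$.

Parametrize the local stable manifold by its projection $y$ on the stable subspace. Then $\dot y=-My+N(y)$, where $M$ is symmetric with least eigenvalue $\mu_s$, $N(y)=O(|y|^2)$ and $DN(y)=O(|y|)$. Gronwall's inequality gives $|y_t|\le C|y_0|e^{-\mu_st}$ and $\|\partial y_t/\partial y_0\|\le Ce^{-\mu_st}$. By variation of constants,
$$e^{\mu_st}y_t\to\Pi y_0+\int_0^\infty e^{\mu_st}\,\Pi N(y_t)\,dt,$$
where $\Pi$ projects on the eigenspace of $\mu_s$. The limit is $C^1$, with derivative $\Pi$ at $0$. The identity $v(x)=e^{\mu_st}v(x_t)$ extends the conclusion to all of $W^s(s)$. ∎

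### 7.2 Preliminary Results on the Flow

By A1, we have $ce^{-C|x|^2}\le f(x)\le Ce^{-c|x|^2}$, and for $t\ge0$ and $j\le 3$,
$$\|D^jV(x)\|\le C(1+|x|)^{j+1},\quad |x_t|^2\le C+|x|^2e^{-ct},\quad \mathrm{Lip}(\phi_{-t})\le e^{Ct}.\tag{7.1}$$

Near a critical point $q$, take coordinates $(x^-,x^+)$ in which the local stable and unstable manifolds are $\{x^+=0\}$ and $\{x^-=0\}$. In a small box, there is $\beta>0$ such that orbits, and differences $\Delta$ of two orbits, satisfy
$$\begin{aligned}\tfrac d{dt}|x^-|&\le-\beta|x^-|,&\tfrac d{dt}|\Delta^-|&\le-4\beta|\Delta^-|+\beta|\Delta^+|,\\ \tfrac d{dt}|x^+|&\ge\beta|x^+|,&\tfrac d{dt}|\Delta^+|&\ge4\beta|\Delta^+|-\beta|\Delta^-|.\end{aligned}\tag{7.2}$$

A *$\delta$-pseudo-orbit* is a curve with $|y(t+t')-\phi_{t'}(y(t))|\le\delta$ for all $t$ and $0\le t'\le1$. The following standard facts hold in a compact region, for prescribed neighbourhoods and small enough $\delta$.

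- **(F1)** If $\iota(q)\le1$, a pseudo-orbit starting close enough to $q$ stays near $\overline{W^u(q)}$. It either stays near $q$ forever, or follows a branch of $W^u(q)$ and then stays near its mode.
- **(F2)** The total time spent outside neighbourhoods of the critical points is bounded.
- **(F3)** A pseudo-orbit that stays in the box of $q$ for time $2t$ is within $C(\delta+e^{-ct})$ of $q$ at the midpoint.

Indeed, (7.2) gives (F3). It also shows that a pseudo-orbit starting near $q$ can leave the box only close to $W^u(q)$, which gives (F1). For (F2), $f$ can decrease over a unit of time only within $O(\delta)$ of a critical value, and it increases by a fixed amount outside the neighbourhoods.

Fix small open balls $U_q$ of a common radius $R_0$ about the critical points. Fix smaller open balls $U_q'$ such that (F1) holds for pseudo-orbits starting in $U_q'$, with "near $q$" meaning "in $U_q$". For a separating pass $s$, let $D_s$ be the part of the local stable manifold within distance $R_0$ of $s$. Let $\Gamma_s$ be the part at distance between $R_0/2$ and $2R_0$.

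A *$\delta$-chain* is a finite sequence of orbit segments joined by jumps of total length at most $\delta$. The *target* is the union of the junctions and the sets $\Gamma_s$. A chain ending on the target is *$r$-singular* if at least one of the following holds:

- $r\ge1$;
- it passes within $r$ of a junction;
- it ends at a point of some $\Gamma_s$ where $|v|\le r$.

Let $\mathcal B(\delta,r)$ be the set of starting points of $r$-singular $\delta$-chains. The next result is proved in the appendix. It is related to the finite volume property of stable manifolds in Harvey and Lawson (2001).

**Proposition 7.1.** *For all small $\delta$, all $r\ge\delta$ and all $R\ge2$,*
$$\mathrm{vol}\big(\mathcal B(\delta,r)\cap\{|x|\le R\}\big)\le CR^C\,\delta\,r\log^C(1/\delta).$$

We also need a bound on durations. Suppose that a chain from $x$ stays at distance at least $r$ from the critical points, where $r\le1$, and that its jumps change $\log f$ by at most $r^2$ in total. Let $g(t)=\log f(x)+\int_0^t|V|^2$, with the integral taken along the chain. By nondegeneracy, $g'\ge c\{r^2+\min(1,\mathrm{dist}(g,\mathcal V))\}$, where $\mathcal V$ is the finite set of critical values of $\log f$. Hence
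$$\text{duration}\le C\big(1+|x|^2+\log(1/r)\big).\tag{7.3}$$

For $x\in W^s(s)\subset\mathcal S$, let $T=T(x)$ be the first time that $x_t\in D_s$. Define
$$J(x)=1+T+|x|^2,\qquad P(x)=\max_{t\le T}|p_t|,$$
$$r(x)=\min\Big\{1,\ |v(x_T)|,\ \min_{t\le T}\mathrm{dist}(x_t,\text{junctions})\Big\},\qquad Q=J^3Pf^{-1/2}r^{-3/4}.$$

**Lemma 7.1.** *(a) There is $C_0$ such that, for every $J_0\ge1$, the map $(x,z)\mapsto x+z\nu(x)$ is injective on $\{J\le J_0\}\times\{|z|\le e^{-2C_0J_0}\}$, with Jacobian $1+O(e^{C_0J_0}|z|)$. For each $x$, the points with $z>0$ lie in one basin and those with $z<0$ lie in another.*

*(b) $\int_{\mathcal S}fQ\,dS<\infty$.*

*Proof.* (a) By (7.1), $\int_0^T\|DV(x_t)\|dt\le CJ$. So for $t\le T$, the first two derivatives of $\phi_t$ and its inverse are at most $e^{CJ}$ on balls of radius $e^{-CJ}$ about $x$ and $x_t$. In a ball of fixed radius about $x_T$, the set $\mathcal S$ is a single smooth sheet separating two basins. Pulling back, $\mathcal S$ is a single graph with curvature at most $e^{CJ}$ in a ball of radius $e^{-CJ}$ about $x$. For large $C_0$, the point $x$ is therefore the unique nearest point of $\mathcal S$ to $x+z\nu(x)$, and (a) follows.

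(b) On $D_s$ it suffices to note that $|v|^{-3/4}$ is integrable, since $v$ is a submersion. Split the rest of $\mathcal S$, up to a null set, into
$$S_{ij}=\{i\le|x|^2<i+1,\ e^{-j-1}<r(x)\le e^{-j}\},\qquad i,j\ge0.$$
By (F1) and (7.3), $J\le C(1+i+j)$ on $S_{ij}$. Put $\delta=e^{-C'(1+i+j)}$ with $C'$ large.

Let $x\in S_{ij}$ and $|z|\le\delta P(x)$, and choose $t\le T$ with $|p_t|=P(x)$. Since $p_t\cdot D\phi_t(x)\nu(x)=1$, the point $\phi_t(x+z\nu)$ is within $|z|/P+e^{CJ}\delta^2\le2\delta$ of $\mathcal S$. Jump to $\mathcal S$ and follow the flow until time $T$. This chain stays within $e^{CJ}\delta\le e^{-j}$ of the orbit of $x$ and ends in $\Gamma_s$. Thus $x+z\nu\in\mathcal B(2\delta,Ce^{-j})$.

Part (a) and Proposition 7.1 give $\int_{S_{ij}}P\,dS\le C(1+i+j)^Ce^{-j}$. Hence $\int_{S_{ij}}fQ\,dS\le C(1+i+j)^Ce^{-ci-j/4}$, which is summable. ∎

### 7.3 Proof of Theorem 3.1

It suffices to treat an arbitrary sequence $h\in\mathcal H_n$, with $n$ large. We write $F\prec F'$ if $F\le n^{o(1)}F'$, with a deterministic and uniform $o(1)$. Put $\omega=h^2+\sigma$ and $u_0=\omega^{5/4}$. Then
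$$\sigma_0\le h^{3/2}n^{-3\gamma},\qquad\omega\prec hn^{-\gamma}.$$
The set $\{f<u_0\}$ has probability $\prec u_0$, which is $o(\omega)$, so it can be ignored.

We compare the algorithm with the true flow through a family of paths. Let $[t]=a\lfloor t/a\rfloor$, with $[t]=t$ if $a=0$. For $\theta\in[0,1]$, a *$\theta$-path* solves
$$\dot y(t)=(1-\theta)V(y(t))+\theta\hat V(y([t])).$$
This is the true flow for $\theta=0$ and the interpolated algorithm for $\theta=1$. With $\xi=\hat V-V$ and $e(t)=\hat V(y([t]))-\hat V(y(t))$, it reads
$$\dot y=V(y)+\theta\{\xi(y)+e(t)\}.\tag{7.4}$$
The linearization of $\xi$ is $\zeta=(\nabla\hat f_K-V\hat f_G)/f=\xi\hat f_G/f$. For $x\in\mathcal S$, define
$$Z(x)=\int_0^\infty p_t\cdot\Big[\frac{\nabla\hat f_K}f-\frac a2(DV)V\Big](x_t)\,dt.$$
Since $p_t\cdot V(x_t)=0$, we may replace $\nabla\hat f_K/f$ by $\zeta$ in this integral.

Proposition 7.2 below controls the paths over short times. Proposition 7.3 shows that the regular part of the boundary moves by $-Z$, and Proposition 7.4 shows that all other errors are negligible. Proposition 7.5 evaluates $\mathbb E|Z|$.

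**Proposition 7.2.** *There is an event $\mathcal E_n$ of probability at least $1-n^{-2}$ on which the following hold. At every $x$ with $u=f(x)\ge u_0/\log n$,*
$$|\xi|\prec h^{1/16},\quad|\zeta|\prec hn^{-\gamma}u^{-1/2},\quad\|D\xi\|\prec n^{-2\gamma}u^{-1/2},\quad|\xi-\zeta|\prec n^{-\gamma}\omega u^{-3/4}.\tag{7.5}$$
*A $\theta$-path with $f(y(0))\ge u_0$ stays in $\{f\ge cf(y(0))\}$, and lies in a fixed compact set after time $C\log n$. If $y(t_0)=x$ and $\tau=c_0\min(1,u^{1/2})$, where $c_0$ is a small constant, then*
$$\sup_{t\le\tau}|y(t_0+t)-x_t|\prec\tau u^{-3/4}\big\{\omega+\sigma_0(|V(x)|+h)^{-1/2}\big\}.\tag{7.6}$$

*Proof.* In this region $|x|\le C\sqrt{\log n}$ and $nh^du\ge1$. Also $f(x-hz)\le f(x)e^{Ch|z|(1+|x|+h|z|)}$. Taylor's formula, Bernstein's inequality and a union bound over a net of polynomial size give
$$\|D^j\hat f-D^jf\|/f\prec h^2+\sigma_0h^{1/2-j}u^{-1/2},\qquad j\le2,$$
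for both kernel estimates. Together with $\sigma_0^{5/4}\prec u$, this implies (7.5).

Next let $t\le Cc_0(1+|x|)^{-2}$, which includes $t\le\tau$. On $[0,t]$ we have $f(x_{t'})\asymp u$ and $|V(x_{t'})-V(x)|\le|V(x)|/2$. For any functions with $|\Psi_{t'}(z)|\le Ce^{-c|z|^2}$, put
$$W=h^{-d-1}\int_0^t\Psi_{t'}\Big(\frac{x_{t'}-X_1}h\Big)\frac{dt'}{f(x_{t'})}.$$
Then $|W|\le Ch^{-d-1}u^{-1}\min(t,h/|V(x)|)$ and $\mathbb E|W|\le Ct/h$. Therefore
$$n^{-1}\mathbb E|W|^2\le\frac{C\sigma_0^2\,t}{u\,(|V(x)|+h)}.\tag{7.7}$$

Take $\Psi_{t'}=\nabla K-hV(x_{t'})G$. In Bernstein's inequality the variance term dominates up to logarithms, because $nh^du\ge1$. Another union bound and $|\mathbb E\zeta|\prec h^2$ give, uniformly in $x$,
$$\sup_{t\le\tau}\Big|\int_0^t\zeta(x_{t'})dt'\Big|\prec\tau h^2+\sigma_0\tau^{1/2}u^{-1/2}(|V(x)|+h)^{-1/2}.$$

During a block of length $\tau$, the path stays within $1/(1+|x|)$ of $x$. There $f\asymp u$, $|e|\prec h^2u^{-1/2}$, and $\tau(\|DV\|+\|D\xi\|)\le C$. Gronwall's inequality applied to (7.4) yields (7.6).

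Outside a fixed upper level set of $f$ we have $|V|\ge1$. There the flow raises $\log f$ by at least $c\tau$ in a block, while the error (7.6) changes it by $\prec\tau\omega^{1/16}$. Induction over the blocks gives the remaining claims. ∎

We now work on $\mathcal E_n$. Give a path the *label* $m$ if it enters $U_m'$, or enters $U_s'$ for a pass $s$ whose two branches both end at the mode $m$. By (F1), a path has at most one label. Having a given label is an open condition on $(y(0),\theta)$. An unlabelled path that enters $U_s'$ for a separating pass $s$ stays in $U_s$ forever.

By (7.5), $D\hat V$ is close to $DV(q)$ on $U_q$. Hence a $1$-path that stays in $U_m$ converges to the unique zero $\hat m$ of $\hat V$ there. For a pass $s$, expansion in the unstable direction shows that each line in this direction contains at most one point whose $1$-path stays in $U_s$. These points form a null set. So do their preimages, since $a\|D\hat V\|=o(1)$ makes (2.1) a local diffeomorphism.

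Thus almost every point whose $1$-path has label $m$ is sent to $\hat m$. We call a point of $C_m$ *misassigned* if it is not sent to $\hat m$.

**Lemma 7.2.** *Suppose that a $\theta$-path lies in $\overline{U_s}$ from some time on, where $s$ is a separating pass. Call this time $0$.*

*(a) There is a point $x$ of the local stable manifold with*
$$|y(0)-x|\prec\min\{hn^{-\gamma},\ \omega(|v(x)|+h)^{-1/2}\}.$$

*(b) If $x\in D_s$ and $\Delta_t=y(t)-x_t$ satisfies $|\Delta_0|\le h$, then*
$$\sup_t|\Delta_t|\prec|\Delta_0|+hn^{-\gamma},\qquad\int_0^\infty e^{-\lambda_st}|\Delta_t|\,dt\prec|\Delta_0|+\omega(|v(x)|+h)^{-1/2}.$$

*Proof.* By (7.6), the deviation of the path from the flow during $[j,j+1]$ is at most
$$\epsilon_j\prec\omega+\sigma_0(|y(j)-s|+h)^{-1/2}\prec hn^{-\gamma}.$$
For $x$ in the local stable manifold,
$$\Delta_{j+1}=(e^{DV(s)}+B_j)\Delta_j+O(\epsilon_j),\qquad\|B_j\|\le C(|y(j)-s|+|x_j-s|).$$

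Split $\Delta_j$ along the stable and unstable subspaces of $DV(s)$. The sequence is bounded, so we can solve for the stable part forward and for the unstable part backward from infinity. Summing geometric series gives
$$\|(\Delta_j)_{j\ge j_0}\|\le C\big(|\Delta_{j_0}^-|+\|(\epsilon_j)_{j\ge j_0}\|\big),\tag{7.8}$$
provided $\sup_{j\ge j_0}\|B_j\|$ is small. This holds in the supremum norm with $j_0=0$, since $R_0$ is small. It then also holds in the norm $\sum_je^{-\lambda'j}|\cdot|$, for any $0<\lambda'<\lambda_s$, with $j_0$ and $C$ depending on $\lambda'$.

The supremum bound lets us replace $|y(j)-s|+h$ by $|x_j-s|+h$. Since $|v(x)|e^{-\mu_sj}=|v(x_j)|\le C|x_j-s|$, we have
$$|x_j-s|+h\ge c\,(|v(x)|+h)(e^{-\mu_sj}+h).$$
Consequently
$$\sum_je^{-\lambda'j}\epsilon_j\prec\omega+\sigma_0h^{-(1/2-\lambda'/\mu_s)_+}(|v(x)|+h)^{-1/2}.$$

The first $j_0$ steps cost only a constant factor. As $\lambda'$ is arbitrary and $\rho_s\ge\rho$, this proves (b). For (a), choose $x$ with $\Delta_{j_0}^-=0$, apply (7.8), and go back $j_0$ steps. ∎

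Fix a small $\varepsilon>0$. The constants in the exponents below do not depend on $\varepsilon$. Put
$$\mathcal S_n=\{x\in\mathcal S:J(x)\le\varepsilon\log n\},\qquad z_n=hn^{-\gamma/2},$$
$$\mathcal T_n=\{x+z\nu(x):x\in\mathcal S_n,\ |z|\le z_n\}.$$

**Proposition 7.3.** *On $\mathcal E_n$, the misassigned points in $\mathcal T_n$ have probability*
$$(1+o(1))\int_{\mathcal S_n}f|Z|\,dS+o(\omega),$$
*with deterministic bounds on the remainder terms.*

*Proof.* Suppose that the $\theta$-path from $x+z\nu(x)$ is unlabelled, and let $\Delta_t=y(t)-x_t$. If $T>0$, then $|V(x_T)|\ge c$, so $|V(x_t)|\ge n^{-C\varepsilon}$ for $t\le T$. By (7.6) and Gronwall's inequality, $|\Delta_t|\le n^{C\varepsilon}(|z|+\omega)$ on $[0,T]$.

After a bounded further time the path is in $U_s'$, so it stays in $U_s$. We have $|p_t|\le n^{C\varepsilon}e^{-\lambda_s(t-T)_+}$. Thus (7.6) and Lemma 7.2(b) give
$$\sup_t|\Delta_t|\le h,\qquad\int_0^\infty|p_t||\Delta_t|\,dt\le n^{C\varepsilon}\big(|z|+\omega\,r(x)^{-1/2}\big).$$

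By (7.5), $e(t)=-(t-[t])\,((DV)V)(x_t)+O(n^{C\varepsilon-\gamma}h^2)$. Combining (7.4), (7.5) and the equation for $p_t$, we get
$$\frac d{dt}(p_t\cdot\Delta_t)=\theta\,p_t\cdot\big[\zeta-(t-[t])(DV)V\big](x_t)+O\big(n^{C\varepsilon-\gamma}|p_t|(|\Delta_t|+\omega)\big).$$
We may replace $t-[t]$ by $a/2$ in the integral, because $|\int_0^\infty(t-[t]-a/2)F\,dt|\le a^2\int_0^\infty|F'|\,dt$ for integrable $C^1$ functions $F$. Now integrate, using $p_0\cdot\Delta_0=z$ and $p_t\cdot\Delta_t\to0$. For small $\varepsilon$ we obtain
$$|z+\theta Z(x)|\le\eta(x):=\min\big\{z_n/4,\ n^{-\gamma/2}\big(|Z(x)|+\omega\,r(x)^{-1/2}\big)\big\}.$$

By (7.5), $|Z(x)|\le z_n/4$. Consider the two convex sets
$$\{(z,\theta)\in[-z_n,z_n]\times[0,1]:\ \pm(z+\theta Z(x))>\eta(x)\}.$$
Every path in them is labelled, so the label is constant on each set. At $\theta=0$, Lemma 7.1(a) identifies these labels as the two distinct modes on the two sides of $\mathcal S$.

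Hence, for almost every $x$, the misassigned values of $z$ form the interval between $0$ and $-Z(x)$, up to a set of length $2\eta(x)$. On $\mathcal T_n$, both the Jacobian and $f(x+z\nu)/f(x)$ are $1+o(1)$. Integrating over $x$ and using Lemma 7.1(b) completes the proof. ∎

**Proposition 7.4.** *On $\mathcal E_n$, the misassigned points outside $\mathcal T_n$ have probability $o(\omega)$, with a deterministic bound.*

*Proof.* Let $y$ be misassigned, with $u=f(y)\ge u_0$. Outside a null set, its $1$-path does not carry the label of its $0$-path. Since $[0,1]$ is connected, some $\theta$-path from $y$ is unlabelled. By Proposition 7.2 and (F1)–(F3), one of two things happens before time $C\log n$, and we use whichever comes first.

- The path comes within distance $\prec\omega h^{-1/2}$ of a junction. We stop it there and jump to the junction.
- The path enters $U_s'$ for a separating pass $s$. We stop it at the first time $t_*$ from which it stays in $\overline{U_s}$, and jump to the point $x$ of Lemma 7.2(a).

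Replace each block of the stopped path by an orbit segment and a jump. Let $r'$ be the minimum of $1$, the distance of this chain to the junctions, and, in the second case, $|v(x)|$. Put $r=\max(r',h)$. By (7.6) and Lemma 7.2(a), we have a $\delta$-chain with
$$\delta\prec\omega(u^{-3/4}+r^{-1/2}).$$

Unless $t_*=0$, the chain ends on the target, so $y\in\mathcal B(\delta,r+\delta)$. If $t_*=0$, then $y$ is within $\delta$ of $\{x\in D_s\cup\Gamma_s:|v(x)|\le r\}$, and such points have volume at most $C\delta(r+\delta)$.

Split $u$ and $r$ into $O(\log^2n)$ dyadic classes. By Proposition 7.1, each class has probability
$$\prec u\delta(r+\delta)\prec\omega u^{1/4}r^{1/2}+\omega^2u_0^{-1/2}+\omega^2/h.$$
The last two terms are at most $\omega n^{-c}$. So for any fixed $\varepsilon'>0$, the points with $\min(u,r)\le n^{-\varepsilon'}$ contribute $o(\omega)$.

For the other points, (7.3) bounds the duration $t$ of the chain by $C\varepsilon'\log n$. By (7.1), $y$ is within $n^{C\varepsilon'}\omega\le z_n$ of $x'=\phi_{-t}(x)\in\mathcal S$, and $J(x')\le C\varepsilon'\log n$. The nearest point of $\mathcal S$ to $y$ lies on the sheet through $x'$ described in the proof of Lemma 7.1(a), and has $J\le J(x')+2$. Thus $y\in\mathcal T_n$ if $\varepsilon'$ is small compared with $\varepsilon$. ∎

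**Proposition 7.5.** *For $x\in\mathcal S_n$, we have $|\mathbb EZ(x)|\le Ch^2Q(x)$ and $\mathrm{sd}\,Z(x)\le C\sigma Q(x)$. For each fixed $x\in\mathcal S$ with $v(x)\neq0$,*
$$\frac{\mathbb EZ(x)}{h^2}\to b(x),\qquad\frac{\mathrm{Var}\,Z(x)}{\sigma^2}\to w(x),\qquad\mathbb E|Z(x)|=\psi(h^2b(x),\sigma^2w(x))+o(\omega).$$

*Proof.* We have $\mathbb E\nabla\hat f_K-\nabla f=\frac12\kappa_Kh^2\nabla\Delta f+o(h^2)$. Along orbits from $\mathcal S_n$, the left side is at most $Ch^2(1+|x_t|)^3f(x_t)$ in norm. Since $p_t\cdot\nabla f(x_t)=0$, the claims about the mean follow.

Let $Z_I$ be the part of the integral defining $Z$ over a time interval $I$. Up to subtracting a squared mean of order $h^4/n$, its variance is
$$\frac{\sigma_0^2}h\iint_{I^2}\frac{p_t^\top\big[\int\nabla K(z)\nabla K\big(z+\frac{x_{t'}-x_t}h\big)^\top f(x_t-hz)\,dz\big]p_{t'}}{f(x_t)f(x_{t'})}\,dt\,dt'.\tag{7.9}$$

**Step 1: the bound.** Divide $[0,T]$ into at most $CJ^2$ blocks to which (7.7) applies. On them $|V|\ge c\,r(x)$ and $f\ge f(x)$. Minkowski's inequality gives $\mathrm{sd}\,Z_{[0,T]}\le C\sigma_0Q$.

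For $t\ge T$, use the variable $\ell=|x_t-s|$. Then $-\dot\ell\asymp\ell$ and $|x_t-x_{t'}|\ge|\ell-\ell'|$. For any $0<\rho'\le\rho_s$,
$$|p_t|\le CPe^{-\lambda_s(t-T)}\le CP\,(\ell/|v(x_T)|)^{\rho'}.$$
The inner integral in (7.9) is $O(e^{-c(\ell-\ell')^2/h^2})$. So for $t_1\ge T$ and $\ell_1=|x_{t_1}-s|$,
$$\mathrm{Var}\,Z_{[t_1,\infty)}\le\frac{C\sigma_0^2P^2}{|v(x_T)|^{2\rho'}}\Big(h^{2\rho'-1}+\int_h^{\max(h,\ell_1)}\ell^{2\rho'-2}d\ell\Big).\tag{7.10}$$
Taking $t_1=T$ and $\rho'=\min(\rho,3/4)$ gives $\mathrm{sd}\,Z\le C\sigma Q$.

**Step 2: the limit.** On a fixed interval $[0,t_1]$, the orbit is a simple arc with nonzero speed. Substitute $t'=t+ht''$ in (7.9), and use $p_t\perp V(x_t)$ and the radial symmetry of $K$. This gives
$$\sigma_0^{-2}\,\mathrm{Var}\,Z_{[0,t_1]}\to c_{1/2}\int_0^{t_1}\frac{|p_t|^2}{f(x_t)|V(x_t)|}\,dt.$$
If $\rho>1/2$, (7.10) allows $t_1\to\infty$. If $\rho\le1/2$, this part is negligible relative to $\sigma^2$. If in addition $\rho_s>\rho$, so is the rest, by (7.10) with $\rho'=\rho_s$.

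It remains to treat $\rho_s=\rho\le1/2$. Write $v=v(x)$. As $\ell\to0$,
$$p_t=A(x)(\ell/|v|)^\rho(\nu(s)+o(1)),\qquad-\dot\ell\sim\mu_s\ell,\qquad dx_t/d\ell\to v/|v|,$$
and $v\perp\nu(s)$. Put $\ell=hy$ and $\ell'=hy'$. For $I=[t_1,\infty)$, (7.9) becomes
$$\frac{\sigma_0^2h^{2\rho-1}A(x)^2}{f(s)\mu_s^2|v|^{2\rho}}\iint_{[0,\ell_1/h]^2}(yy')^{\rho-1}\big\{H(y-y')+O(\epsilon\, e^{-c(y-y')^2})\big\}\,dy\,dy',$$
where $\epsilon\to0$ as $h,\ell_1\to0$. The integral of the main term tends to $c_\rho$ if $\rho<1/2$, and is asymptotic to $c_{1/2}\log(1/h)$ if $\rho=1/2$. The other term has relative size $O(\epsilon)$. This proves $\mathrm{Var}\,Z/\sigma^2\to w$.

**Step 3: normality.** For fixed $x$, $Z-\mathbb EZ$ is a sum of independent terms of size $O(\sigma_0^2)=o(\sigma)$. By Lindeberg's theorem, $(Z-\mathbb EZ)/\sigma$ converges to $N(0,w)$. Its second moments are bounded, so it also converges in the Wasserstein distance $W_1$. The functions $|m+\cdot|$ are $1$-Lipschitz for all $m$, which gives the last claim. ∎

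We can now finish the proof of Theorem 3.1. On $\mathcal E_n$, the misassigned mass $M$ is $o(1)$. Any matching other than $m\mapsto\hat m$ has loss at least $\min_m\int_{C_m}f-M$, so the loss equals $M$.

The complement of $\mathcal E_n$ contributes $o(\omega)$ to the EDM. By the Cauchy–Schwarz inequality, it also contributes $o(\omega)$ to $\int_{\mathcal S_n}f\,\mathbb E|Z|\,dS$. Propositions 7.3 and 7.4 therefore give
$$\mathrm{EDM}(h)=\int_{\mathcal S_n}f\,\mathbb E|Z|\,dS+o(\omega).$$
Proposition 7.5 shows that $|b|+\sqrt w\le CQ$, and that $\mathbb E|Z|\le C\omega Q$ on $\mathcal S_n$. Since $\mathcal S_n\uparrow\mathcal S$, the theorem follows from Lemma 7.1(b) and dominated convergence. ∎

### 7.4 Proof of Theorem 4.1

The minimization parallels that of the $L_1$ risk of a density estimate in Hall and Wand (1988). Let $N$ be standard normal. The function
$$(y,y')\mapsto\int_{\mathcal S}f\,\mathbb E|yb+y'\sqrt w\,N|\,dS$$
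on $(0,\infty)^2$ is convex, nondecreasing in $y$, strictly increasing in $y'$, and comparable to $y+y'$. Substituting $(e^{2t},e^{-\chi t/2})$ shows that $\Lambda(e^t)$ is strictly convex and tends to infinity as $t\to\pm\infty$. So $t_*$ exists and is unique.

The same comparison and Theorem 3.1 give $\mathrm{EDM}(h)\asymp h^2+\sigma$ on $\mathcal H_n$. Thus $\mathrm{EDM}(h)/(h_n^\circ)^2\to\infty$ if $h/h_n^\circ$ tends to $0$ or $\infty$. If $h/h_n^\circ\to t\in(0,\infty)$, then $\sigma\sim t^{-\chi/2}(h_n^\circ)^2$, and the ratio tends to $\Lambda(t)$. Passing to subsequences proves the claims about the optimum. For $h\asymp n^{-1/(d+6)}$ we have $\sigma=o(h^2)$, which gives the last claim. ∎

## 8 Appendix

### 8.1 Proof of Proposition 7.1

Partition $\mathbb R^d$ into *strata*. These are the stable manifolds, except that for a separating pass we split $W^s(s)$ into $W^{ss}(s)$ and its complement. The strata are invariant under the flow.

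Let $L$ be a linear subspace. Call a set $F$ *$\epsilon$-flat at $(y,L)$* if it lies within $\epsilon$ of $y$ and $\mathrm{dist}(x-x',L)\le\epsilon|x-x'|$ for all $x,x'\in F$. Write $N_\delta$ for the covering number by balls of radius $\delta$.

**Claim.** *Let $L$ have dimension $l$ and be transversal at $y$ to the stratum of $y$. There are $\epsilon,C$, depending on $(y,L)$, such that every $\epsilon$-flat $F$ satisfies*
$$N_\delta(F\cap\mathcal B(\delta,r))\le Cr\delta^{1-l}\log^C(1/\delta),\qquad\delta\le\min(r,\epsilon).$$

By monotonicity in $r$, it suffices to treat $r=1$ and sufficiently small $r$. Let $q=\lim_{t\to\infty}\phi_t(y)$. We use induction on $q$, in decreasing order of $f(q)$.

**Step 1: $q$ is a mode or a nonseparating pass.** By (F1), chains starting near $y$ stay near the union of the forward orbit of $y$ and $\overline{W^u(q)}$. This compact set misses the target. So $F\cap\mathcal B(\delta,r)$ is empty.

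**Step 2: $q$ is a separating pass.** By (F1), such a chain avoids the junctions, and can reach the target only in $\Gamma_q$ and within a bounded time. Write $W^s(q)=\{g=0\}$ near $y$, with $\nabla g\neq0$, and extend $v$ to a $C^1$ map near $y$. Then
$$F\cap\mathcal B(\delta,r)\subset\{|g|\le C\delta,\ |v|\le Cr\}.$$
By transversality, $g$ and $l-1$ linear functions are bi-Lipschitz coordinates on $F$. This settles $r=1$.

For small $r$, the set is empty if $v(y)\ne0$. If $v(y)=0$, transversality to $W^{ss}(q)$ lets us take a component of $v$ as the second coordinate. The covering number is then at most $C(r/\delta)\delta^{2-l}$.

**Step 3a: $q$ is a junction; reduction to graphs.** Use the box $\{|x^-|,|x^+|\le R_1\}$ of (7.2), small enough to meet the target only at $q$. We may move $(y,L)$ forward by a fixed time. This changes $\delta$ by a constant factor. If $y\neq q$, no chain from near $y$ ends or approaches a junction during this time. If $y=q$, no move is needed when $L=\mathbb R^d$, which is the only case of $y=q$ that we use.

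By the inclination lemma (Palis and de Melo, 1982, Chapter 2), we can thus assume that $|y^-|\le R_1/4$, that $y^+=0$, and that $L$ contains a graph of slope at most $1/4$ over the $x^+$-space. Put $\iota=\iota(q)\ge2$.

The space $L_0=L\cap\{x^+=0\}$ has dimension $l-\iota$. Divide $F$ into $C\delta^{\iota-l}$ slices on which the projection on $L_0$ varies by at most $\delta$. Within a slice, differences satisfy $|\Delta^-|\le|\Delta^+|/2+2\delta$. Apply Kirszbraun's theorem to a maximal subset whose $x^+$-coordinates are $4\delta$-separated. This shows that the slice lies within $C\delta$ of a $1$-Lipschitz graph $\mathcal G$ over $\{|x^+|\le R_1\}$, on which $|x^-|\le R_1/2$.

We use two properties of $\mathcal G$. The first is the inclination lemma in its uniform form. The part of $\mathcal G$ that stays in the box up to time $t$ is mapped by $\phi_t$ onto a graph $\mathcal G_t$ over $\{|x^+|\le R_1\}$, whose height and Lipschitz constant tend to zero uniformly in $\mathcal G$. Indeed, the height is $O(e^{-\beta t})$. The $x^+$-derivative of the stable component of the field is $O(|x^-|)$, so slopes $\varkappa\le1$ satisfy $\dot\varkappa\le-\beta\varkappa+Ce^{-\beta t}$.

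Second, consider two $C\delta$-chains in the box on $[0,t]$ that start within $C\delta$ of $\mathcal G$. Let $M^\pm=\sup|\Delta^\pm|$. By (7.2),
$$M^-\le|\Delta_0^-|+M^+/4+C\delta,\qquad M^+\le|\Delta_t^+|+M^-/4+C\delta.$$
Also $|\Delta_0^-|\le M^++C\delta$. Hence
$$\sup_{[0,t]}|\Delta|\le C(|\Delta_t^+|+\delta).\tag{8.1}$$

**Step 3b: the exit sphere.** Let $\Sigma=\{x^-=0,\ |x^+|=R_1/2\}$, a sphere of dimension $\iota-1$. The field $V$ is tangent to every stratum, and together with the tangent space of $\Sigma$ it spans that of $W^u(q)$. So A3 implies that $\Sigma$ is transversal to every stratum.

The points of $\Sigma$ converge to critical points higher than $q$, so the Claim holds at each of them, with $L$ the tangent space of $\Sigma$. For $t\ge t_0$, the set $\Sigma_t=\mathcal G_t\cap\{|x^+|=R_1/2\}$ is a union of a bounded number of sufficiently flat sets. By compactness,
$$N_\delta(\Sigma_t\cap\mathcal B(C\delta,r''))\le Cr''\delta^{2-\iota}\log^C(1/\delta),\qquad t\ge t_0,\ r''\ge\delta.\tag{8.2}$$

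**Step 3c: counting.** Take an $r$-singular $\delta$-chain from a point $x$ of a slice. If it ends at $q$ without leaving the box, or stays in the box for time $C\log(1/\delta)$, then $|x^+|\le C\delta$ by (7.2). Over all slices, these points are covered by $C\delta^{\iota-l}\le Cr\delta^{1-l}$ balls.

Otherwise the chain first reaches $|x^+|\ge R_1/2$ at a time $t\le C\log(1/\delta)$. We have $t\ge t_0$ if $\epsilon$ is small. Put $r'=r$ if the chain has passed within $r$ of $q$ by then, and $r'=1$ if it has not. The rest of the chain is $(r/r')$-singular.

Round $t$ up to a multiple $t'$ of $\delta/r'$. We can delay the chain by $t'-t$ at a cost of $C\delta$. To do so, choose a point of the chain where $|V|\le Cr'$, follow the flow for time $t'-t$, and jump back. Thus only $Cr'\delta^{-1}\log(1/\delta)$ exit times need to be considered.

Choose $x^*\in\mathcal G$ such that $\phi_{t'}(x^*)\in\Sigma_{t'}$ has its $x^+$-coordinate within $C\delta$ of that of the exit point. By (8.1), the orbit of $x^*$ stays within $C\delta$ of the delayed chain. Therefore
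$$|x-x^*|\le C\delta,\qquad\phi_{t'}(x^*)\in\Sigma_{t'}\cap\mathcal B(C\delta,r/r').$$
Also by (8.1), $\phi_{-t'}$ is uniformly Lipschitz on $\Sigma_{t'}$. Multiplying the number of slices, the number of exit times and the bound (8.2), we get
$$C\delta^{\iota-l}\cdot\frac{r'}\delta\cdot\frac r{r'}\,\delta^{2-\iota}\log^C(1/\delta)=Cr\delta^{1-l}\log^C(1/\delta).$$
This proves the Claim whenever $y$ is not a junction or $L=\mathbb R^d$. These cases include all those used in the induction and below.

**Step 4: the volume bound.** Take $L=\mathbb R^d$. By compactness, the part of $\mathcal B(\delta,r)$ in any fixed ball is covered by $Cr\delta^{1-d}\log^C(1/\delta)$ balls of radius $\delta$.

Fix a large ball containing the unit neighbourhood of the target. By A1, a chain from $|x|\le R$ enters it within time $C\log R$. Let $j$ be the last integer time before entry, with $j=0$ if the chain starts inside. At time $j$ the chain is at a point of $\mathcal B(\delta,r)$ in a larger fixed ball. By (7.1), $\phi_{-j}$ is $CR^C$-Lipschitz, and $x$ is within $CR^C\delta$ of the image of that point. Pulling back the cover and summing over $j$ proves the proposition. ∎
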